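\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}

\title{Global convergence of a nonmonotone adaptive trust region algorithm:
a short proof and a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamandi and Amini state that their nonmonotone adaptive trust region algorithm
stops or satisfies $\liminf_k\|\nabla f(x_k)\|=0$ whenever $f$ is continuously
differentiable and bounded below and the model Hessians are bounded. We show by
a smooth example in one variable that this statement is false. We then prove
its conclusion, by one lemma and one passage to the upper limit, when in
addition the gradient is uniformly continuous on the level set or the iterates
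are bounded. Under the original hypotheses alone, we prove that the conclusion
can fail only if $\|x_k\|\to\infty$, and that it always holds after an
arbitrarily small damping of the nonmonotone parameter.
\end{abstract}

\section{Introduction}\label{sec1}

Let $f:\R^n\to\R$ be continuously differentiable. This paper concerns a trust
region method for the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x).
\end{equation}
Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$ at the iterate $x_k$, and let $B_k$
be the current Hessian approximation. All norms are Euclidean. For a step $d$,
the quadratic model predicts the reduction
\[
P_k(d)=-g_k^Td-\tfrac12 d^TB_kd.
\]
A \emph{trial step} for a radius $\delta>0$ is an approximate maximizer of
$P_k$ on the ball of that radius, in the usual sense that
\begin{equation}\label{cauchy}
\|d\|\le\delta,\qquad
P_k(d)\ge\beta\|g_k\|\min\Big\{\delta,\frac{\|g_k\|}{\|B_k\|}\Big\}
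\end{equation}
with a fixed $\beta\in(0,\frac12)$. Given $\mu\in(0,1)$, the step is
\emph{accepted} if
\begin{equation}\label{test}
C_k-f(x_k+d)\ge\mu P_k(d),
\end{equation}
and \emph{rejected} otherwise. Monotone methods take $C_k=f_k$.

Grippo et al.\ \cite{GLL}, working with line searches, replaced $f_k$ by the
largest of several recent function values, and Deng et al.\ \cite{DXZ} brought
this idea to trust regions. Ahookhosh et al.\ \cite{AAP} used a convex
combination of that maximum and $f_k$. Kamandi and Amini \cite{KA} joined a
safeguarded maximum to the adaptive radius of \cite{SG,KAA}, and called the
result the NATR algorithm. Their main theorem asserts that if $f$ is bounded
below and $\{B_k\}$ is bounded, then
\begin{equation}\label{goal}
\text{the algorithm stops after finitely many iterations, or}\quad
\liminf_{k\to\infty}\|g_k\|=0.
\end{equation}
(Everything said here about \cite{KA} refers to its arXiv text.)

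The argument in \cite{KA} passes through six lemmas. It bounds the predicted
reduction from below by a multiple of $\alpha_0^p$, where $\alpha_0\in(0,1)$
and $p$ is the number of rejections in the current iteration. It then lets
$k\to\infty$ as though $p$ were constant. But $p$ depends on $k$ and can be
unbounded. This gap cannot be closed: \emph{the theorem is false as stated}
(Theorem~\ref{thm3}). We therefore cannot prove it at its literal strength,
and prove the following instead.
\begin{itemize}
\item Statement \eqref{goal} holds if, in addition, $\nabla f$ is uniformly
continuous on the initial level set or the iterates are bounded
(Theorem~\ref{thm1}). This is the short proof of the title. It covers
Lipschitz gradients and it covers bounded level sets.
\item With no added hypothesis, \eqref{goal} holds unless $\|x_k\|\to\infty$.
It holds without exception if $C_k$ is moved any fixed positive fraction of
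the way to $f_k$ (Theorem~\ref{thm2}).
\end{itemize}

A common way to handle the maximum, going back to \cite{GLL}, is to show that
it decreases, to select the indices where it is attained, and to run a backward
induction from these indices. Grapiglia and Sachs \cite[Corollary 3.2]{GS} give
a short proof of the line search analogue of \eqref{goal}, for a Lipschitz
gradient and a bounded level set, but they import from earlier work the fact
that $C_k-f_k\to0$. The backward induction also appears in the recent work of
Jia and Wang \cite[Proposition 4.1]{JW} and Liu et al.\
\cite[Lemma 3.7]{LMS}, who obtain stronger conclusions for other methods. Dai
\cite{Dai} avoids it, for line searches and Lipschitz gradients, by comparing
maxima over consecutive blocks of iterations.

Our proof of Theorem~\ref{thm1} has two close ancestors. Its lower bound on the
radius is the classical one for monotone methods \cite[Section 6.4]{CGT}, and
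its last step is a compressed form of Dai's comparison. Its simplicity lies in
what it omits. It uses no monotonicity or convergence of $\{C_k\}$, no
maximizing indices, no count of rejections, no estimate for the adaptive
radius formula and no optimality conditions for the subproblem. No result
beyond elementary calculus is assumed.

Section~\ref{sec2} recalls the algorithm, and Section~\ref{sec3} contains the
convergence proofs. The counterexample is built in Section~\ref{sec4}, and
Section~\ref{sec5} sums up.

\section{The algorithm}\label{sec2}

We describe the method of \cite{KA}. Let $d_k$ be the step accepted at
iteration $k$, and $\delta_k$ the radius for which it was computed. Given
$\tau\in(0,1)$, put $q_k=d_{k-1}$ if $k\ge1$ and
$-g_k^Td_{k-1}>\tau\|g_k\|\|d_{k-1}\|$, and $q_k=-g_k$ otherwise. Set
\begin{equation}\label{sk}
s_0=-\frac{g_0^Tq_0}{q_0^TB_0q_0}\|q_0\|,\qquad
s_k=\max\Big\{-\frac{g_k^Tq_k}{q_k^TB_kq_k}\|q_k\|,\ \gamma_k\delta_{k-1}\Big\}
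\quad(k\ge1),
\end{equation}
where $\gamma_k\ge1$ may depend on $\delta_{k-1}$. Radii are capped by
$\bar\delta>0$. They are reduced by means of a decreasing function
$c:(0,\bar\delta]\to[\alpha_0,\alpha_1]$, where $0<\alpha_0<\alpha_1<1$.

The nonmonotone parameter depends on $\nu>0$ and on nonnegative integers $N$,
$\bar N$, $\bar I$. Let $M_0=I_0=0$ and, for $k\ge1$,
\begin{align*}
M_k&=\begin{cases}
0&\text{if }\max_{0\le j\le\min\{k,N\}}f_{k-j}-f_k>\nu|f_k|,\\
M_{k-1}+1&\text{otherwise},\end{cases}\\
I_k&=\begin{cases}
0&\text{if }f_k<f_{k-1},\\
I_{k-1}+1&\text{otherwise}.\end{cases}
\end{align*}
Then
\begin{equation}\label{Ck}
C_k=\begin{cases}
\max_{0\le j\le\min\{M_k,\bar N\}}f_{k-j}&\text{if }I_k\le\bar I,\\
f_k&\text{otherwise}.\end{cases}
\end{equation}

\noindent\rule{\textwidth}{.2pt}\\
\textbf{The NATR algorithm} \cite{KA}\\[-6pt]
\rule{\textwidth}{.2pt}
\begin{tabbing}
\qquad\=\qquad\=\kill
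\textbf{Input:} $x_0$, a positive definite $B_0$, a tolerance $\epsilon\ge0$
and the parameters above.\\
\textbf{For} $k=0,1,2,\dots$\\
\>Stop if $\|g_k\|\le\epsilon$.\\
\>Put $\delta=\min\{s_k,\bar\delta\}$ and find a trial step $d$ for $\delta$.\\
\>\textbf{While} $d$ violates \eqref{test}\\
\>\>Replace $\delta$ by $c(\delta)\|d\|$ and find a new trial step $d$ for
$\delta$.\\
\>Put $\delta_k=\delta$, $d_k=d$ and $x_{k+1}=x_k+d_k$.\\
\>Obtain $B_{k+1}$ from a quasi-Newton update.
\end{tabbing}
\vspace{-12pt}
\noindent\rule{\textwidth}{.2pt}
\medskip

The very first radius $\delta_{\rm init}=\min\{s_0,\bar\delta\}$ is positive,
and \eqref{cauchy} makes each trial step nonzero. Hence all radii lie in
$(0,\bar\delta]$. Beyond this and \eqref{cauchy}--\eqref{test}, the convergence
proofs use only two properties, both immediate from the definitions.
\begin{description}
\item[(P1)] $f_k\le C_k\le W_k$, where
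$W_k:=\max_{0\le j\le\min\{k,\bar N\}}f_{k-j}$.
\item[(P2)] After an acceptance, the next radius is at least the current one.
After the rejection of $d$, the next radius lies between $\alpha_0\|d\|$ and
$\alpha_1\|d\|$.
\end{description}

\section{Convergence properties}\label{sec3}

The hypotheses of \cite{KA} are the following.
\begin{description}
\item[(H1)] $f\in C^1(\R^n)$, and $f$ is bounded below on
$\LL=\{x\in\R^n: f(x)\le f_0\}$.
\item[(H2)] For some $M>0$, every $B_k$ satisfies $\|B_k\|\le M$.
\end{description}
If $\|g_k\|\ge\epsilon_0>0$, then \eqref{cauchy} and (H2) give, for a trial
step $d$ with radius $\delta\le\bar\delta$,
\begin{equation}\label{kappa}
P_k(d)\ge\kappa\delta\ge\kappa\|d\|,\qquad
\kappa:=\beta\epsilon_0\min\Big\{1,\frac{\epsilon_0}{M\bar\delta}\Big\}.
\end{equation}
Our only lemma says that short steps are never rejected.

\begin{lemma}\label{lem1}
Assume (H1) and (H2), and let $\epsilon_0>0$ and $S\subseteq\LL$. Suppose that
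$\nabla f$ is uniformly continuous on $\LL$ or that $S$ is bounded. Then there
is $\rho>0$ such that, whenever $x_k\in S$ and $\|g_k\|\ge\epsilon_0$, every
trial step at $x_k$ with $\|d\|\le\rho$ is accepted.
\end{lemma}

\begin{proof}
By uniform continuity of $\nabla f$, on $\LL$ or on the compact set of points
within distance $1$ of $S$, we can choose $\rho>0$ so that
\begin{equation}\label{rho}
\|\nabla f(y)-\nabla f(x)\|+\tfrac12M\rho<(1-\mu)\kappa
\qquad\text{for }x\in S,\ y\in\LL,\ \|y-x\|\le\rho.
\end{equation}
Suppose that a trial step $d$ with $\|d\|\le\rho$ is rejected, and let
$\psi(t)=f(x_k+td)+t\mu P_k(d)$. Since $C_k\ge f_k$, rejection gives
$\psi(1)>\psi(0)$. So $\psi$ attains its minimum over $[0,1]$ at some $t<1$,
and there $\psi'(t)\ge0$. The point $y=x_k+td$ lies in $\LL$, because
$f(y)\le\psi(t)\le\psi(0)=f_k$. By the definition of $P_k$, \eqref{kappa} and
\eqref{rho},
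\begin{align*}
\psi'(t)&=(\nabla f(y)-g_k)^Td-\tfrac12d^TB_kd-(1-\mu)P_k(d)\\
&\le\Big(\|\nabla f(y)-g_k\|+\tfrac12M\rho-(1-\mu)\kappa\Big)\|d\|<0,
\end{align*}
a contradiction.
\end{proof}

In particular, (H1) and (H2) make the algorithm well defined, with all iterates
in $\LL$. Indeed, let $x_0,\dots,x_k\in\LL$ and $g_k\ne0$. Each rejection
multiplies the radius by at most $\alpha_1<1$, so Lemma~\ref{lem1} with
$S=\{x_k\}$ ends the inner loop. Then $f_{k+1}\le C_k\le W_k\le f_0$.

The corrected convergence theorem follows at once.

\begin{theorem}\label{thm1}
Assume (H1) and (H2). Suppose that $\nabla f$ is uniformly continuous on $\LL$
or that the iterates are bounded. Then the NATR algorithm stops after finitely
many iterations, or $\liminf_{k\to\infty}\|g_k\|=0$.
\end{theorem}

\begin{proof}
Otherwise the run is infinite and $\epsilon_0:=\inf_k\|g_k\|>0$. Take $\rho$
from Lemma~\ref{lem1}, with $S$ the set of all iterates. By (P2), the radius
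decreases only after a rejection, and it is then at least $\alpha_0\rho$. Hence
no radius is smaller than $\delta_*=\min\{\delta_{\rm init},\alpha_0\rho\}>0$.
From \eqref{test}, (P1) and \eqref{kappa},
\[
f_{k+1}\le\max\{f_{k-\bar N},\dots,f_k\}-\mu\kappa\delta_*
\qquad(k\ge\bar N).
\]
The number $F=\limsup_kf_k$ is finite by (H1), since $x_k\in\LL$. Taking upper
limits on both sides gives $F\le F-\mu\kappa\delta_*$, which is impossible.
\end{proof}

This completes the short proof. We next deduce from it what remains true under
(H1) and (H2) alone. The damping in part (b) below is the device of \cite{AAP}.
Trapping the iterates by summable radii is familiar from the monotone theory
\cite{More}. Jia and Wang \cite[Proposition 5.1]{JW} similarly control proximal
gradient steps in a bounded set by the decrease of the maximum over one memory
length.

\begin{theorem}\label{thm2}
Assume only (H1) and (H2).
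\begin{itemize}
\item[(a)] If \eqref{goal} fails, then $\|x_k\|\to\infty$.
\item[(b)] If $C_k$ is replaced in \eqref{test} by $\eta C_k+(1-\eta)f_k$, with
any fixed $\eta\in[0,1)$, then \eqref{goal} holds.
\end{itemize}
\end{theorem}

\begin{proof}
The damped parameter also satisfies (P1), so everything above applies to both
methods. Suppose that \eqref{goal} fails, and let
$\epsilon_0=\inf_k\|g_k\|>0$. By Theorem~\ref{thm1}, the iterates are
unbounded. Since
\begin{equation}\label{decrease}
W_k-f_{k+1}\ge\mu\kappa\delta_k,
\end{equation}
the sequence $\{W_k\}$ is nonincreasing. It is bounded below, so the numbers
$D_k=W_k-W_{k+\bar N+1}\ge0$ have a finite sum, by telescoping. By the
definition of $W_{k+\bar N+1}$,
\begin{equation}\label{Dk}
D_k=W_k-f_{i+1}\qquad\text{for some }i=i(k)\in\{k,\dots,k+\bar N\}.
\end{equation}

(a) Suppose that $\|x_k\|\le R$ for infinitely many $k$, and let
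$K=\{k:\|x_k\|\le R+1\}$. Take $\rho$ from Lemma~\ref{lem1} for
$S=\{x\in\LL:\|x\|\le R+1+\bar N\bar\delta\}$. For $k\in K$, the points
$x_k,\dots,x_{k+\bar N}$ lie in $S$, so (P2) gives
$\delta_i\ge\min\{\delta_k,\alpha_0\rho\}$. Therefore
\[
D_k\ge W_i-f_{i+1}\ge\mu\kappa\min\{\delta_k,\alpha_0\rho\}\qquad(k\in K).
\]
As $D_k\to0$, this minimum equals $\delta_k$ for large $k\in K$, and so
$\sum_{k\in K}\delta_k<\infty$. Choose $k_0$ with $\|x_{k_0}\|\le R$ and
$\sum_{k\in K,\,k\ge k_0}\delta_k\le1$. If $k_0,\dots,k$ all belong to $K$,
then $\|x_{k+1}\|\le R+\delta_{k_0}+\dots+\delta_k\le R+1$. By induction the
iterates are bounded, a contradiction.

(b) For $j\ge k$, acceptance gives $f_{j+1}\le\eta W_k+(1-\eta)f_j$, because
$C_j\le W_j\le W_k$. Equivalently,
\[
W_k-f_{j+1}\ge(1-\eta)(W_k-f_j).
\]
Start from \eqref{decrease} and apply this for $j=k+1,\dots,i$. By \eqref{Dk},
we obtain $D_k\ge(1-\eta)^{\bar N}\mu\kappa\delta_k$. Thus
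$\sum_k\delta_k<\infty$ and the iterates are bounded, again a contradiction.
\end{proof}

If $\bar N=0$, then $C_k=f_k$ and damping changes nothing. In that case
Theorem~\ref{thm2}(b) is exactly the statement of \cite{KA}. The next section
disproves that statement for every other value of $\bar N$.

\section{A counterexample}\label{sec4}

We prescribe a run and then interpolate a function through it. This is a
standard way to build bad examples for descent methods; see \cite{CGT10,PB}.
In our run, long downhill steps alternate with ever shorter uphill steps, and
each uphill step gives back almost all of the preceding gain. We use any update
that satisfies the secant equation $B_{k+1}d_k=g_{k+1}-g_k$, such as BFGS. In
one variable, this equation determines $B_{k+1}$.

\begin{theorem}\label{thm3}
Fix any parameters of the NATR algorithm with $\bar N\ge1$ and $\epsilon\le1$.
There are a bounded function $f\in C^\infty(\R)$, a point $x_0$ and a number
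$B_0>0$ for which the algorithm, with exact subproblem solutions and secant
updates, never stops and satisfies
\[
0<B_k\le1/\bar\delta,\qquad 1<|g_k|\le2\qquad\text{for all }k.
\]
Thus (H1) and (H2) hold and \eqref{goal} fails.
\end{theorem}

\begin{proof}
\emph{The points.} Let $t_0=\bar\delta$ and $t_{p+1}=c(t_p)t_p$. This positive
sequence is strictly decreasing and summable. Put $x_0=0$ and, for $j\ge0$,
\[
x_{2j+1}=x_{2j}+t_0,\qquad x_{2j+2}=x_{2j+1}+t_{j+1},\qquad
z_{j,p}=x_{2j+1}+t_p\quad(0\le p\le j).
\]
Then $x_k\to\infty$ and
\[
x_{2j+1}<x_{2j+2}<z_{j,j}<\dots<z_{j,0}<x_{2j+3}.
\]
So these points, which we call nodes, are distinct, and each bounded interval
contains finitely many of them.

\emph{The function.} Define
\[
b_k=2^{-k}/\bar\delta,\qquad u_0=-2,\qquad u_{k+1}=u_k+b_{k+1}(x_{k+1}-x_k).
\]
Since $0<u_{k+1}-u_k\le2^{-k-1}$, we have $-2\le u_k<-1$. Let
$h_j=2t_0+2\sum_{p>j}t_p$ and $A=h_0/\nu$. We prescribe
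\begin{gather*}
f(x_{2j})=A+h_j,\qquad f(x_{2j+1})=A,\qquad f'(x_k)=u_k,\\
f(z_{j,p})=A+h_0,\qquad f'(z_{j,p})=0.
\end{gather*}
For each node $w$, let $\ell_w$ be the affine function with the prescribed
value and slope at $w$. Choose smooth functions $\chi_w:\R\to[0,1]$ with
pairwise disjoint supports, such that $\chi_w=1$ near $w$ and $\chi_w=0$
outside $[w-1,w+1]$. The locally finite sum
\[
f=A+\sum_w\chi_w\,(\ell_w-A)
\]
is smooth, has the prescribed values and slopes, and satisfies
$|f-A|\le h_0+2$.

\emph{The run.} Start at $x_0$ with $B_0=b_0$, and suppose that the algorithm
has produced $x_0,\dots,x_k$. Then $g_k=u_k$, so it does not stop, and the
secant equation gives $B_k=b_k$. Both possible values of $q_k$ are positive.
Hence $s_k\ge|u_k|/b_k>\bar\delta$, and the first radius is $t_0$. The function
$P_k(d)=|u_k|d-\frac12b_kd^2$ increases on $[-\bar\delta,\bar\delta]$, so the
exact step for a radius $\delta$ is $d=\delta$. The successive trial steps are
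therefore $t_0,t_1,\dots$, and
\[
0<\tfrac12|u_k|t_p\le P_k(t_p)\le2t_p.
\]
In particular, \eqref{cauchy} holds. The values $f_0,\dots,f_k$ lie in
$[A,A+h_0]$ and $h_0=\nu A$, so the counter $M_k$ has never been reset; that
is, $M_k=k$.

If $k=2j$, then $C_k\ge f_k=A+h_j$, and
\[
C_k-f(x_k+t_0)\ge h_j\ge2t_0\ge P_k(t_0).
\]
The step $t_0$ is accepted, and it leads to $x_{2j+1}$.

If $k=2j+1$, then $f_k<f_{k-1}$, so $I_k=0$. Also $\min\{M_k,\bar N\}\ge1$.
By \eqref{Ck}, $A+h_j\le C_k\le A+h_0$. For $p\le j$ we have
$C_k-f(z_{j,p})\le0$, so $t_0,\dots,t_j$ are rejected. Finally,
\[
C_k-f(x_k+t_{j+1})\ge h_j-h_{j+1}=2t_{j+1}\ge P_k(t_{j+1}).
\]
The step $t_{j+1}$ is accepted, and it leads to $x_{2j+2}$. This completes the
induction.
\end{proof}

Iteration $2j+1$ makes $j+1$ rejections. The factor $\alpha_0^p$ that is held
fixed in \cite{KA} thus tends to zero along the odd iterations. The restriction
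$\epsilon\le1$ is only a normalization, since multiplying $f$ and $B_0$ by the
same large constant leaves the iterates unchanged.

\section{Conclusion}\label{sec5}

Global convergence of the NATR algorithm rests on two facts. The radius cannot
collapse while short steps are accepted, and a bounded sequence cannot always
lie a fixed amount below the maximum of its last few terms. The first fact
needs some uniformity, which (H1) and (H2) do not supply, and under these
hypotheses alone the theorem of \cite{KA} fails for every $\bar N\ge1$. Its
conclusion is restored by any one of three conditions: a gradient that is
uniformly continuous on the level set, a bounded subsequence of iterates, or a
damped nonmonotone parameter.

\end{document}
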